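# Linear Relaxations of Size $(3/2)^{n+o(n)}$ for the Adjacent Only Quadratic Minimum Spanning Tree Problem: Clique Inequalities, Forbidden Transitions and a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a complete graph on $n$ vertices, the Adjacent Only Quadratic Minimum Spanning Tree Problem (AQMSTP) asks for a cheapest spanning tree when both edges and pairs of adjacent edges are charged. Its star formulation has about $n2^{n-1}$ variables. The formulations of Pereira and da Cunha trade them for about as many clique inequalities. We determine how far the number of these inequalities can be reduced when additional variables are allowed.

We construct a cost-independent linear relaxation with $n^{O(1)}(3/2)^n$ inequalities that implies all clique inequalities. A second relaxation, with $(3/2)^{n+o(n)}$ inequalities, attains the full star bound on every instance in which each adjacent pair is either free or forbidden. A bound of Kaibel and Weltge shows that the base $3/2$ is optimal for both tasks.

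Two results of independent interest are obtained. The matrix $(1-|K\cap S|)^2$, indexed by the subsets of a $d$-set, has nonnegative rank $(3/2)^d$ up to a polynomial factor. Also, a single polyhedron with $(3/2)^{d+o(d)}$ facets has the stable set polytopes of all $d$-vertex graphs as projections of its faces. The constructions are probabilistic, and the savings are asymptotic.

**Keywords:** adjacent only quadratic minimum spanning tree problem, extended formulations, clique inequalities, forbidden transitions, nonnegative rank

## 1 Introduction

Let $G=(V,E)$ be a complete undirected graph with $n$ vertices. Each edge $e$ has a cost $c_e$, and each unordered pair of adjacent edges $e,f$ has a cost $q_{ef}$. In the AQMSTP, introduced by Assad and Xu [1], a spanning tree pays for the edges and adjacent pairs it contains, and a cheapest tree is sought.

Pair costs model, for instance, the conversion between two technologies that meet at a vertex. When two edges are either compatible or cannot be joined at all, we have $q_{ef}\in\{0,+\infty\}$. We then speak of *forbidden transitions* [7].

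The star formulation of Pereira, Gendreau and da Cunha [13] has a variable for every subset of the edges at each vertex. Pereira and da Cunha [12] studied its projection and found that one family of facets, the clique inequalities, accounts for nearly all of its strength in their experiments. That family again has a member for every subset of the edges at each vertex. Both approaches therefore lead to linear programs of size $2^n$, up to polynomial factors.

In this paper, we ask how small a linear program can be without losing this strength. We require it to be the same for all costs, as the formulations of [12, 13] are. We prove the following.

- Size $n^{O(1)}(3/2)^n$ suffices to dominate all three clique based formulations of [12].
- Size $(3/2)^{n+o(n)}$ suffices to imply many projection cuts missing from those formulations. These are all cuts $ax-by\le r$ on a single star with nonnegative integer coefficients and $r=o(n)$.
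- Size $(3/2)^n2^{O(\sqrt{n\log n})}$ suffices to attain the star bound exactly on all forbidden transition instances, with arbitrary edge costs.
- Each of these tasks requires size at least $(3/2)^{n-2}-1$.

The lower bound is a direct application of Kaibel and Weltge [6]. Our contribution is the constructions that meet it. The one for forbidden transitions rests on an inequality, valid for every graph, that relates induced bipartite subgraphs to stable sets.

Section 2 reviews the formulations and the known size bounds. Section 3 proves the lower bound and describes the type of relaxation we use. Sections 4 and 5 contain the two constructions, and Section 6 concludes.

## 2 Literature Review

We write $\delta(v)$ for the set of edges at $v$ and $X$ for the spanning tree polytope of $G$. Let $\mathcal A$ be the convex hull of the vectors $(x,y)$ in which $x$ is the incidence vector of a spanning tree and $y_{ef}=x_ex_f$ for adjacent $e,f$.

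A *relaxation* is a polyhedron $P\supseteq\mathcal A$ that depends only on $n$. The *size* of a polyhedron is the least number of inequalities in a linear system that projects onto it. Equations and additional variables are allowed. For a given instance, $z(P)$ is the minimum of $cx+qy$ over $P$. A forbidden transition is imposed by fixing $y_{ef}=0$, and $z(P)=+\infty$ if no point remains.

Let $N=\{1,\dots,d\}$. For $S\subseteq N$, put $\xi_i(S)=1$ if $i\in S$ and $\xi_i(S)=0$ otherwise. We also identify subsets with vectors over $\mathbb F_2$. Logarithms and entropies are in base 2.

### 2.1 AQMSTP formulations

The Boolean quadric polytope $Q_d$ [11] is the convex hull of the points $\big((\xi_i(S))_i,(\xi_i(S)\xi_j(S))_{i<j}\big)$, for $S\subseteq N$. Denote by $(x,y)^v$ the restriction of $(x,y)$ to the edges of $\delta(v)$ and their pairs.

The linear programming relaxation of the star formulation chooses, at each vertex $v$, a probability distribution over the subsets of $\delta(v)$ with moments $(x,y)^v$. Its projection is
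$$F^{STAR}=\{(x,y):x\in X,\ (x,y)^v\in Q_{n-1}\text{ for all }v\in V\}.\tag{1}$$
The clique inequalities, numbered (36) in [12], are
$$\sum_{e\in K}x_e-\sum_{\{e,f\}\subseteq K}y_{ef}\le 1,\qquad K\subseteq\delta(v),\ v\in V.\tag{2}$$

Three relaxations in [12] use them.

- $F_{xy}$ consists of (2), $x\in X$ and $0\le y_{ef}\le\min\{x_e,x_f\}$. It contains $F^{STAR}$.
- $F_{xy}^+$ adds $O(n^3)$ inequalities on triangles.
- $F_{RLT}^+$ has a variable $y_{ef}$ for all pairs of edges. It imposes (2), $x\in X$, $y_{ef}=y_{fe}$, $y_{ee}=x_e$ and $(y_{ef})_{f\in E}\in x_eX$.

Martin [9] gave an extended formulation of $X$ of size $O(n^3)$. Multiplying its right-hand sides by $x_e$ gives one for $x_eX$. Hence all constraints of these three relaxations, except (2), can be imposed with polynomially many inequalities. Polynomial-size relaxations based on an extended formulation of $X$ were studied by Sotirov and Verchère [16].

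### 2.2 Bounds on the size of formulations

Yannakakis [18] related the size of formulations to nonnegative rank. The nonnegative rank of a matrix is the least number of nonnegative vectors whose cone contains all its rows. Fiorini et al. [3] proved that $Q_d$ has exponential size by means of the matrix
$$M_d(K,S)=(1-|K\cap S|)^2,\qquad K,S\subseteq N.$$
Kaibel and Weltge raised the lower bound to $(3/2)^d$ through the following fact.

**Fact 1** ([6], proof of Theorem 1). *Let $\mathcal K,\mathcal S$ be families of subsets of $N$ with $|K\cap S|\ne1$ for all $K\in\mathcal K$ and $S\in\mathcal S$. Then at most $2^d$ pairs in $\mathcal K\times\mathcal S$ are disjoint.*

Vandaele et al. [17] conjectured, on numerical evidence, that $M_d$ has nonnegative rank $2^d$.

The closest earlier work known to us is a note by Sergeev [14], which we quote from memory. It shows that $d^{O(1)}(3/2)^d$ rectangles of the kind in Fact 1 suffice to *cover* the disjoint pairs, and it gives the bound $1.89^d$ for a partition version. We claim no novelty for the covering bound. A covering controls only which entries vanish, whereas a linear formulation must reproduce all entries exactly.

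For stable sets, Braun, Fiorini and Pokutta [2] distinguish formulations that depend on the graph from *uniform* ones, which serve all graphs on $d$ vertices. The result of Section 5 is of the uniform type. We know of no earlier uniform formulation that reaches the base $3/2$.

We borrow several devices. Replacing a set by a random superset comes from Håstad and Wigderson [4]. Selecting a hash function that separates the remaining candidates comes from Orlitsky [10]. Kaibel, Pashkovich and Theis [5] used hashing in extended formulations, and multiplying constraints by products of literals is due to Sherali and Adams [15].

## 3 Polyhedral study

### 3.1 A lower bound

**Theorem 1.** *Let $n\ge3$ and let $P$ be a relaxation. Suppose that $z(P)\ge z(F_{xy})$ holds in one of the following two cases:*

1. *for all instances with edge and pair costs in $\{0,1\}$;*
2. *for all forbidden transition instances with edge costs in $\{0,1\}$.*

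*Then $P$ has size at least $(3/2)^{n-2}-1$.*

*Proof.* Write $V=\{u,v\}\cup N$ with $d=n-2$. For $K\subseteq N$, define an instance as follows. The edge $uv$ and the edges $vi$ with $i\in K$ cost 0, and all other edges cost 1. The pairs $\{vi,vj\}$ with $i,j\in K$ cost 1 in case 1 and are forbidden in case 2. All other pairs cost 0.

On $F_{xy}$ we have
$$cx=n-1-x_{uv}-\sum_{i\in K}x_{vi}.$$
Thus (2) gives $z(F_{xy})\ge n-3$, and so $z(P)\ge n-3$.

Let $\sigma_1,\dots,\sigma_s$ be the slacks of the inequalities in a system projecting onto $P$, and put $\sigma_0=1$. By Farkas' lemma, there are $\lambda_k(K)\ge0$ and real $\mu_{ij}(K)$ such that every solution of the system satisfies
$$cx-(n-3)+\sum_{\{i,j\}\subseteq K}\mu_{ij}(K)\,y_{vi,vj}=\sum_{k=0}^s\lambda_k(K)\sigma_k.\tag{3}$$

For $S\subseteq N$, take the tree that contains $uv$, joins $S$ to $v$ and joins $N\setminus S$ to $u$. Fix a solution of the system projecting onto it, with slacks $\sigma_k(S)$. When $|K\cap S|\le1$, the left side of (3) equals $1-|K\cap S|$ at this solution.

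Hence the $s+1$ rectangles $\{K:\lambda_k(K)>0\}\times\{S:\sigma_k(S)>0\}$ contain no pair with $|K\cap S|=1$, and they cover all $3^d$ disjoint pairs. Fact 1 gives $(s+1)2^d\ge3^d$. ∎

Since $F^{STAR}\subseteq F_{xy}$, the same bound holds with $F^{STAR}$ in place of $F_{xy}$.

### 3.2 Relaxations generated by nonnegative functions

The following is the standard passage from a nonnegative factorization to a formulation [18]. Let $\mathcal G$ be a finite family of nonnegative functions on $2^N$. Consider the linear functionals $L$ on the space of real functions on $2^N$ that satisfy
$$L(1)=1,\qquad L(g)\ge0\quad\text{for all }g\in\mathcal G.\tag{4}$$
Let $R(\mathcal G)$ be the set of points given by $x_i=L(\xi_i)$ and $y_{ij}=L(\xi_i\xi_j)$ for such $L$.

The polyhedron $R(\mathcal G)$ has size at most $|\mathcal G|$. It contains $Q_d$, because evaluation at any set $S$ satisfies (4). Moreover, an inequality holds on $R(\mathcal G)$ whenever its slack, viewed as a function of $S$, is a nonnegative combination of members of $\mathcal G$.

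Taking $d=n-1$, we obtain the AQMSTP relaxation
$$P(\mathcal G)=\{(x,y):x\in X,\ (x,y)^v\in R(\mathcal G)\text{ for all }v\in V\}.\tag{5}$$
It contains $F^{STAR}$ and has size at most $n|\mathcal G|+O(n^3)$. The star formulation corresponds to taking the indicators of the $2^d$ individual subsets.

## 4 A formulation for the clique inequalities

Let $r\ge1$ be an integer. We call an inequality
$$\sum_i a_ix_i-\sum_{i<j}b_{ij}y_{ij}\le r\tag{6}$$
an *$r$-cut* if it is valid for $Q_d$, all $b_{ij}$ are nonnegative, and each $a_i$ is either 0 or at least 1. The clique inequalities are 1-cuts.

The slack of an $r$-cut is small only on sets that meet the support of $a$ in few elements. We first show how to recognize such intersections. We then correct the errors made on the remaining sets.

### 4.1 Recognizing small intersections

**Lemma 1.** *Let $D$ be a set of $m\ge1$ elements, let $k\ge1$, and put $B=\sum_{i\le2k}\binom mi$. There is a collection of partitions of $2^D$, with at most $8B(m+1)^3(3/2)^m$ classes in total, with the following property. For every $K\subseteq D$, one of the partitions satisfies: if $S,S'$ lie in the same class and $|S\cap K|,|S'\cap K|\le k$, then $S\cap K=S'\cap K$.*

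*Proof.* We treat each value $s=|K|$ separately.

Suppose $s\le m/2$. A uniformly random $2s$-subset of $D$ contains a given $s$-set with probability $p=\binom{2s}{s}/\binom ms$. Since $2^me^{-m}<1$, some family $\mathcal U_s$ of at most $\lceil m/p\rceil$ such subsets contains a superset of every $s$-set. Using $\binom{2s}s\ge4^s/(m+1)$, we get
$$|\mathcal U_s|\le(m+1)^2\binom ms4^{-s}.$$
If $s>m/2$, put $\mathcal U_s=\{D\}$. In both cases, fix for each $K$ a superset $U\in\mathcal U_s$. Then $|U\setminus K|=t$, where $t=\min\{s,m-s\}$.

Choose $\ell$ with $2^{t+1}B\le2^\ell<2^{t+2}B$. At most $2^tB$ sets $T\subseteq U$ have $1\le|T\cap K|\le2k$. A uniformly random linear map $h:\mathbb F_2^D\to\mathbb F_2^\ell$ vanishes on none of them with probability at least $1/2$. By a union bound over $K$, there is a list of $m+1$ maps that contains such a map for every $K$ of size $s$.

For each $U\in\mathcal U_s$ and each $h$ in the list, partition $2^D$ according to $h(S\cap U)$. With $U$ and $h$ chosen for $K$, the required property follows by considering $T=(S\triangle S')\cap U$.

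A value $s\le m/2$ contributes at most $4B(m+1)^3\binom ms2^{-s}$ classes. A value $s>m/2$ contributes at most $4B(m+1)2^{m/2}$. The bound follows from $\sum_s\binom ms2^{-s}=(3/2)^m$ and $\sqrt2<3/2$. ∎

### 4.2 An exact decomposition of the slack

**Theorem 2.** *For all $d\ge4$ and $r\ge1$, there is a family $\mathcal G$ with*
$$|\mathcal G|\le d^{O(1)}\Big(\sum_{i\le20r}\binom di\Big)^4(3/2)^d$$
*such that the slack of every $r$-cut is a nonnegative combination of members of $\mathcal G$. The bound is $d^{O(1)}(3/2)^d$ for fixed $r$, and $(3/2)^{d+o(d)}$ for $r=o(d)$.*

*Proof.* Split $N$ into blocks $N_1,\dots,N_4$ of nearly equal size, and apply Lemma 1 to each with $k=10r$. Let $\mathcal G$ contain two kinds of functions.

1. For each choice of one class from the collection of each block, take the indicator that $S\cap N_j$ lies in the chosen class for all $j$.
2. For each $i<j$ and $T\subseteq N_i\cup N_j$, take the indicator of $S\cap(N_i\cup N_j)=T$.

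There are $O(2^{d/2})$ functions of the second kind, so the bound on $|\mathcal G|$ follows from Lemma 1. The cone of these functions contains every nonnegative function that depends on two blocks only.

Consider an $r$-cut, and let $K$ be the support of $a$. Write $a(T)$ for the sum of the $a_i$ over $T$. Write $b(T)$ for the sum of the $b_{ij}$ inside $T$, and $b(T,T')$ for their sum between disjoint sets. Put $\gamma(T)=b(T)-a(T)$, so that validity means $\gamma\ge-r$.

Deleting the terms $b_{ij}$ with $\{i,j\}\not\subseteq K$ preserves validity. Each deleted term is nonnegative and depends on at most two blocks. We may therefore assume that there are no such terms. With $S_j=S\cap K\cap N_j$, the slack is
$$f(S)=r+\sum_j\gamma(S_j)+\sum_{i<j}b(S_i,S_j).$$

We first show that
$$\gamma(T)\ge15r\qquad\text{whenever }T\subseteq K\text{ and }|T|>10r.\tag{7}$$
Here $a(T)>10r$. Keep each element of $T$ independently with probability $p=2r/a(T)$. The expected slack of the resulting set is $r-pa(T)+p^2b(T)\ge0$, which gives $b(T)\ge a(T)^2/(4r)$. Hence $\gamma(T)\ge a(T)\big(a(T)/(4r)-1\big)\ge15r$.

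In block $j$, use the partition that Lemma 1 provides for $K\cap N_j$. If the class of $S\cap N_j$ has a member $S'$ with $|S'\cap K|\le10r$, put $\hat S_j=S'\cap K$. Otherwise put $\hat S_j=\emptyset$. Then $\hat S_j$ depends only on the class, and $\hat S_j=S_j$ whenever $|S_j|\le10r$. Define
$$\hat f(S)=r+\sum_j\min\{\gamma(\hat S_j),3r\}+\sum_{i<j}\min\{b(\hat S_i,\hat S_j),3r\}.$$

If none of these minima equals $3r$, then $\hat f(S)=f(\hat S_1\cup\dots\cup\hat S_4)\ge0$. Otherwise $\hat f(S)\ge r+3r-4r=0$. Since $\hat f$ depends only on the four classes, it is a nonnegative combination of functions of the first kind.

It remains to treat $f-\hat f$. Put $\eta_j=\gamma(S_j)-\min\{\gamma(\hat S_j),3r\}$. Then
$$f-\hat f=\sum_{i<j}\Big[\frac{\eta_i+\eta_j}{3}+b(S_i,S_j)-\min\{b(\hat S_i,\hat S_j),3r\}\Big].\tag{8}$$
We have $\eta_j\ge0$ if $|S_j|\le10r$, and $\eta_j\ge12r$ otherwise, by (7).

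If both $|S_i|$ and $|S_j|$ are at most $10r$, the bracket is nonnegative because $\hat S_i=S_i$ and $\hat S_j=S_j$. Otherwise it is at least $4r-3r$. Each bracket depends on two blocks only, so it is a nonnegative combination of functions of the second kind. ∎

**Corollary 1.** *There is a relaxation of size $n^{O(1)}(3/2)^n$ whose bound is at least those of $F_{xy}$, $F^+_{xy}$ and $F^+_{RLT}$ on every instance. This size is optimal up to a polynomial factor.*

*Proof.* Apply Theorem 2 with $r=1$. Then $P(\mathcal G)$ satisfies (2). Add the remaining constraints of the three relaxations as in Section 2.1. Optimality follows from Theorem 1. ∎

**Corollary 2.** *The nonnegative rank of $M_d$ lies between $(3/2)^d$ and $d^{O(1)}(3/2)^d$.*

*Proof.* Row $K$ equals $1-|K\cap S|+2\binom{|K\cap S|}2$, which is the slack of a 1-cut. This gives the upper bound. The lower bound is that of [6]. ∎

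In particular, the value $2^d$ conjectured in [17] is incorrect for large $d$.

## 5 A formulation for the star bound under forbidden transitions

The forbidden transitions at a vertex $v$ form a graph $\Gamma$ with vertex set $\delta(v)$. The star formulation then requires the restriction of $x$ to lie in the stable set polytope $\mathrm{STAB}(\Gamma)$. We must now enforce all facets of all these polytopes, with no restriction on their coefficients.

We split the vertices of $\Gamma$ into a set $F$ that induces a bipartite graph and its complement $U$. Edge inequalities suffice on $F$, and the stable subsets of $U$ are identified by a hash value. The choice of $F$ depends on $\Gamma$. We therefore need so many good choices that a short list, fixed in advance, contains one for every graph.

### 5.1 Bipartite subgraphs and stable sets

Let $\psi(t)$ be 1 minus the entropy of a coin with success probability $(1-t)/2$. For $0\le t\le1$,
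$$\psi(t)=\frac1{\ln2}\sum_{j\ge1}\frac{t^{2j}}{2j(2j-1)}.$$
We write $t^+=\max\{t,0\}$.

**Lemma 2.** *Let $(p_0,p_1,p_2,p_3)$ be a probability vector with $p_0\ge p_k$ for all $k$. Put $w_k=p_0+p_k$ and $\varepsilon_k=p_0-p_k$. Then*
$$\sum_{k=1}^3w_k\,\psi(\varepsilon_k/w_k)\ \ge\ \sum_{k=1}^3\psi\big((2w_k-1)^+\big).$$

*Proof.* Assume $p_1\ge p_2\ge p_3$, and put
$$\sigma=p_0-p_1,\qquad\tau=p_2-p_3,\qquad\alpha=2w_1-1,\qquad\beta=2w_2-1=\sigma+\tau.$$
Then $2w_3-1=\sigma-\tau$ and $0\le\beta\le\alpha\le1$. Also $\sigma+2\tau\le p_0+p_2\le1$.

The function $\psi$ is convex and increasing, with $\psi(0)=0$. As $w_1\le1$,
$$w_1\psi(\varepsilon_1/w_1)\ge\psi(\sigma)\ge\psi\big((\sigma-\tau)^+\big).$$
It remains to show that the other two terms on the left sum to at least $\psi(\alpha)+\psi(\beta)$.

Let $W=w_2+w_3=1+\sigma$ and $J=\varepsilon_2^2/w_2+\varepsilon_3^2/w_3$. Since $\varepsilon_2+\varepsilon_3=\alpha+\sigma$, the Cauchy–Schwarz inequality gives
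$$\frac JW\ge\Big(\frac{\alpha+\sigma}{1+\sigma}\Big)^2\ge\alpha^2.\tag{9}$$

Next apply $\varepsilon_k^2/w_k\ge2\lambda\varepsilon_k-\lambda^2w_k$, with $\lambda=\alpha-\tau$ for $k=2$ and $\lambda=\alpha+\tau$ for $k=3$. Since $\varepsilon_3-\varepsilon_2=w_2-w_3=\tau$, we obtain
$$\begin{aligned}
J&\ge\alpha^2+\tau^2+\sigma(2\alpha-\alpha^2)+\tau^2(2\alpha-\sigma)\\
&\ge\alpha^2+\tau^2+\sigma(2\beta-\beta^2)+\tau^2(2\beta-\sigma)\\
&=\alpha^2+\beta^2+\sigma^2(1-\sigma-2\tau)+2\tau^3\ \ge\ \alpha^2+\beta^2.
\end{aligned}\tag{10}$$

Write $\psi(t)=t^2\theta(t^2)$. By the power series, $\theta$ is positive and nondecreasing, and $s\mapsto s\theta(s)$ is convex. Jensen's inequality, (9) and (10) give
$$w_2\psi(\varepsilon_2/w_2)+w_3\psi(\varepsilon_3/w_3)\ge J\,\theta(J/W)\ge(\alpha^2+\beta^2)\,\theta(\alpha^2)\ge\psi(\alpha)+\psi(\beta).\qquad∎$$

Let $i(\Gamma)$ denote the number of stable sets of $\Gamma$, including the empty set.

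**Theorem 3.** *Every graph $\Gamma$ on $N$ satisfies*
$$\sum_{F\subseteq N:\ \Gamma[F]\text{ bipartite}}\ \frac1{2^{|F|}\,i(\Gamma-F)}\ \ge\ 1.\tag{11}$$

Equality holds when $\Gamma$ has no edges.

*Proof.* Put $\kappa(F)=|F|+\log i(\Gamma-F)$. Adding a vertex to a graph at most doubles its number of stable sets. Hence $\kappa$ is nondecreasing under inclusion.

Choose $Z=(Z_1,\dots,Z_d)$ uniformly among the colourings $N\to\{0,1,2,3\}$ in which the classes of colours 1, 2 and 3 are stable. For a vertex $j$, let $(p_0,\dots,p_3)$ be the conditional law of $Z_j$ given $Z_1,\dots,Z_{j-1}$. Recolouring $j$ with 0 is always allowed, so $p_0\ge p_k$. Define $w_k$ and $\varepsilon_k$ as in Lemma 2. They are random variables, and we suppress their dependence on $j$.

Fix $k\in\{1,2,3\}$ and let $F_k=\{j:Z_j\notin\{0,k\}\}$. This set induces a bipartite graph, and $\mathbb E|F_k|=\sum_j\mathbb E[1-w_k]$.

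Let $Y$ be obtained from $Z$ by merging colours 0 and $k$. Given $Y$, the class of colour $k$ is uniform among the stable sets of $\Gamma-F_k$. Writing $H$ for entropy, the chain rule gives
$$\begin{aligned}
\mathbb E\log i(\Gamma-F_k)=H(Z\mid Y)&\le\sum_jH(Z_j\mid Z_1,\dots,Z_{j-1},Y_j)\\
&=\sum_j\mathbb E\big[w_k-w_k\psi(\varepsilon_k/w_k)\big].
\end{aligned}$$
Therefore
$$\mathbb E\,\kappa(F_k)\le\sum_j\mathbb E\big[1-w_k\psi(\varepsilon_k/w_k)\big].\tag{12}$$

We now thin $F_k$ to a subset $F_k'$, using a fresh independent random number at each vertex. A vertex $j\in F_k$ is always kept if $w_k\ge1/2$. Otherwise it is kept with probability $1/(2(1-w_k))$.

Given the earlier colours and random numbers, $j$ belongs to $F'_k$ with probability $\min\{1-w_k,1/2\}$. These data determine $F_k'\cap\{1,\dots,j-1\}$, so
$$H(F'_k)\ge\sum_j\mathbb E\big[1-\psi((2w_k-1)^+)\big].\tag{13}$$

Sum (12) and (13) over $k$, and use Lemma 2 and $\kappa(F_k')\le\kappa(F_k)$. It follows that $H(F'_k)-\mathbb E\,\kappa(F_k')\ge0$ for some $k$. Let $\nu$ be the law of this $F_k'$. By Jensen's inequality,
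$$0\le\sum_{\nu(F)>0}\nu(F)\log\frac{2^{-\kappa(F)}}{\nu(F)}\le\log\sum_{\nu(F)>0}2^{-\kappa(F)}.$$
Every set in the support of $\nu$ induces a bipartite graph, and (11) follows. ∎

### 5.2 Hashing the stable sets

A *literal* is a function $\xi_i$ or $1-\xi_i$. A *$k$-term* is a product of at most $k$ literals.

Fix an integer $\rho\ge1$, a set $U\subseteq N$ and a linear map $h:\mathbb F_2^N\to\mathbb F_2^\ell$. For $0\le j\le d$, put $U_j=U\cap\{1,\dots,j\}$. For $\zeta\in\mathbb F_2^\ell$, let $e_{j,\zeta}(S)$ be the indicator of $h(S\cap U_j)=\zeta$. Define
$$\mathcal G(U,h)=\{e_{j,\zeta}\,C:\ 0\le j\le d,\ \zeta\in\mathbb F_2^\ell,\ C\text{ a }(2\rho+2)\text{-term}\}.$$
Then
$$|\mathcal G(U,h)|\le(d+1)\,2^\ell\,(2d+1)^{2\rho+2}.\tag{14}$$

We say that $(U,h)$ *suits* $\Gamma$ if both of the following hold:

- $\Gamma-U$ is bipartite;
- for every $\zeta$, the stable sets $I\subseteq U$ with $h(I)=\zeta$ lie in an affine subspace of $\mathbb F_2^N$ of dimension at most $\rho$.

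Many sets that are not stable share a hash value with a stable set. The next lemma shows that the linear program excludes them, one vertex at a time.

**Lemma 3.** *Suppose that $(U,h)$ suits $\Gamma$. If $(x,y)\in R(\mathcal G(U,h))$ and $y_{ij}=0$ for every edge $ij$ of $\Gamma$, then $x\in\mathrm{STAB}(\Gamma)$.*

*Proof.* Let $L$ be a functional as in (4) that yields $(x,y)$. Complementary literals sum to 1, and $\sum_\zeta e_{j,\zeta}=1$. Hence, if $C'$ is obtained from a $(2\rho+2)$-term $C$ by deleting factors,
$$0\le L(e_{j,\zeta}C)\le L(e_{j,\zeta}C')\le L(C').\tag{15}$$

Let $\mathcal I_{j,\zeta}$ be the family of stable sets $I\subseteq U_j$ with $h(I)=\zeta$. By the dimension assumption, there is a set of at most $\rho$ indices in $U_j$ on which its members have distinct traces. Fix such a set. A *pattern* for $(j,\zeta)$ is a product of one literal for each of these indices. The patterns for $(j,\zeta)$ sum to 1.

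We prove the following statement by induction on $j$.

> $(A_j)$ If $C$ is a $(\rho+1)$-term with indices in $U_j$ and $L(e_{j,\zeta}C)>0$, then $C(I)=1$ for some $I\in\mathcal I_{j,\zeta}$.

Applying $(A_j)$ to a pattern, and to a pattern times one literal, gives the next statement.

> $(B_j)$ If $D$ is a pattern for $(j,\zeta)$ and $L(e_{j,\zeta}D)>0$, then exactly one $I\in\mathcal I_{j,\zeta}$ has $D(I)=1$. Moreover, $L(e_{j,\zeta}D\lambda)=0$ for every literal $\lambda$ with index in $U_j$ and $\lambda(I)=0$.

Statement $(A_0)$ holds with $I=\emptyset$. If $j\notin U$, then $(A_j)$ is the same as $(A_{j-1})$. So let $j\in U$ and $L(e_{j,\zeta}C)>0$. By linearity of $h$,
$$e_{j,\zeta}=e_{j-1,\zeta}\,(1-\xi_j)+e_{j-1,\zeta+h(\{j\})}\,\xi_j.$$
Thus one of the two summands, written $e\lambda_j$ with $e=e_{j-1,\zeta'}$, satisfies
$$L(eD\lambda_jC)>0$$
for some pattern $D$ for $(j-1,\zeta')$. Note that $D\lambda_jC$ is a $(2\rho+2)$-term.

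By (15), $L(eD)>0$. Let $I$ be the set given by $(B_{j-1})$. Put $I'=I\cup\{j\}$ if $\lambda_j=\xi_j$, and $I'=I$ otherwise. Then $h(I')=\zeta$.

By (15) and $(B_{j-1})$, every factor of $C$ with index below $j$ equals 1 on $I$. A factor with index $j$ must be $\lambda_j$, since otherwise $\lambda_jC=0$. Hence $C(I')=1$.

If $I'$ were not stable, then $\lambda_j=\xi_j$ and some $i\in I$ would be adjacent to $j$. This would give
$$0<L(eD\xi_j)=L(eD\xi_j\xi_i)+L(eD\xi_j(1-\xi_i))\le y_{ij}+L(eD(1-\xi_i))=0.$$
So $I'\in\mathcal I_{j,\zeta}$, which completes the induction.

Now consider the functions $g=e_{d,\zeta}D$, over all $\zeta$ and all patterns $D$ for $(d,\zeta)$. They sum to 1, and $0\le L(g\xi_i)\le L(g)$. Therefore $x$ is a convex combination of the vectors $x^g\in[0,1]^N$ defined, when $L(g)>0$, by
$$x^g_i=L(g\xi_i)/L(g).$$

By $(B_d)$, the vector $x^g$ agrees on $U$ with the incidence vector of a stable set $I$. For an edge $ij$, we have $L(g\xi_i\xi_j)=0$ and $L(g(1-\xi_i)(1-\xi_j))\ge0$. Hence $x^g_i+x^g_j\le1$. In particular, $x^g$ vanishes on the neighbours of $I$.

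For a bipartite graph, the edge inequalities and the bounds $0\le x\le1$ describe the stable set polytope, by total unimodularity. So the restriction of $x^g$ to $N\setminus U$ is a convex combination of stable sets. These sets avoid the neighbours of $I$, and adding $I$ to each shows that $x^g\in\mathrm{STAB}(\Gamma)$. ∎

### 5.3 One formulation for all graphs

**Theorem 4.** *For every $d\ge2$, there is a family $\mathcal G$ of at most $(3/2)^d\,2^{O(\sqrt{d\log d})}$ nonnegative functions such that, for every graph $\Gamma$ on $N$,*
$$\mathrm{STAB}(\Gamma)=\{x:\ (x,y)\in R(\mathcal G)\text{ for some }y\text{ that vanishes on the edges of }\Gamma\}.$$

*Proof.* The left side is contained in the right for any $\mathcal G$, because $Q_d\subseteq R(\mathcal G)$. By Lemma 3, it suffices to take a union of families $\mathcal G(U,h)$ such that every graph is suited by one of the pairs. Put
$$\rho=\big\lceil\sqrt{d/\log d}\,\big\rceil,\qquad\Delta=\lceil(d+2)/\rho\rceil.$$

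Group the terms of (11) according to $t=|F|$ and $k=\lfloor\log i(\Gamma-F)\rfloor$. There are at most $(d+1)^2$ groups, and each term in group $(t,k)$ is at most $2^{-t-k}$. By Theorem 3, some group contains at least $2^{t+k}/(d+1)^2$ sets. Fix such a pair $(t,k)$ and call it the *type* of $\Gamma$.

Draw a $t$-set $F$ and a linear map $h:\mathbb F_2^N\to\mathbb F_2^{k+1+\Delta}$, uniformly and independently. Put $U=N\setminus F$. Suppose that $F$ belongs to the chosen group, so that $U$ has fewer than $2^{k+1}$ stable subsets. The probability that some $\rho+1$ affinely independent ones have the same image is at most
$$2^{(k+1)(\rho+1)}\,2^{-(k+1+\Delta)\rho}=2^{k+1-\Delta\rho}\le\tfrac12.$$
Hence $(U,h)$ suits $\Gamma$ with probability at least
$$\pi_{t,k}=\frac{2^{t+k}}{2(d+1)^2\binom dt}.$$

For each type that occurs, we have $\pi_{t,k}\le1$. Draw $\lceil d^2/\pi_{t,k}\rceil\le2d^2/\pi_{t,k}$ independent pairs for it. A given graph is suited by none of the pairs with probability at most $e^{-d^2}$. There are fewer than $2^{d^2}$ graphs, so some outcome serves all of them.

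By (14), the total number of functions is at most
$$\sum_{t,k}\frac{2d^2}{\pi_{t,k}}\,(d+1)\,2^{k+1+\Delta}(2d+1)^{2\rho+2}\ \le\ d^{O(1)}\,2^{\Delta}(2d+1)^{2\rho}\sum_{t=0}^d\binom dt2^{-t}.$$
The last sum is $(3/2)^d$, and the factor before it is $2^{O(\sqrt{d\log d})}$. ∎

Since $y\ge0$ holds on $R(\mathcal G)$, each stable set polytope is the projection of a face of the same polyhedron.

**Corollary 3.** *There is a relaxation $P$ of size $(3/2)^n2^{O(\sqrt{n\log n})}$ with $z(P)=z(F^{STAR})$ on every forbidden transition instance, with arbitrary real edge costs. Every relaxation with this property has size at least $(3/2)^{n-2}-1$.*

*Proof.* Take $P=P(\mathcal G)$ with $\mathcal G$ from Theorem 4. Since $F^{STAR}\subseteq P$, we have $z(P)\le z(F^{STAR})$.

Conversely, let $(x,y)\in P$ have $y_{ef}=0$ on all forbidden pairs. At each vertex $v$, Theorem 4 expresses the restriction of $x$ to $\delta(v)$ as a convex combination of subsets without forbidden pairs. Let $y'$ collect the second moments of these distributions. It is well defined, because two adjacent edges share exactly one vertex.

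Then $(x,y')\in F^{STAR}$, the vector $y'$ vanishes on the forbidden pairs, and the cost is still $cx$. This proves equality of the bounds. The lower bound on the size is Theorem 1. ∎

Intersecting the relaxations of Corollaries 1 and 3 gives one relaxation of size $(3/2)^{n+o(n)}$. It dominates the three clique based formulations on all instances, and the star formulation on all forbidden transition instances.

## 6 Conclusions

We determined, up to a polynomial factor, the least size of a cost-independent linear relaxation that is as strong as the clique based AQMSTP formulations of Pereira and da Cunha. The exponential base can be lowered from 2 to $3/2$, and no further. The same base is optimal for implying all $r$-cuts with $r=o(n)$, and for attaining the star bound under forbidden transitions.

The lower order factors are large, and we make no claim of practical efficiency. Nor do we claim that our relaxations attain the star bound for general finite pair costs. We leave open whether size $(3/2)^{n+o(n)}$ suffices to approximate that bound within a constant factor for all nonnegative costs.
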